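\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\Px}{{\bf P}_x}
\newcommand{\Ex}{{\bf E}_x}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{On unsuccessful peeping in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
When some states of a hidden Markov model are revealed (\emph{peeping}), the Viterbi alignment can be recomputed so that it passes through them. Kuljus and Lember showed that one badly placed peep can lower the expected number of correctly classified states. They asked whether this can also happen with two states, with positive transitions, or at a time where the alignment is unreliable. We show that it can. For every primitive transition matrix whose rows are not all equal, there are emission distributions and observation sequences of every length $n\ge2$ on which \emph{every} strategy that reveals between $1$ and $k$ states in $r$ rounds loses at least $c^rn-Ck$ correct states on average. We then determine how many peeps are needed, in the worst case, to obtain a positive effect. For a positive matrix with unequal rows, this number is of order $n$ if the times are chosen at once and of order $\ln n$ if they are chosen sequentially. Over all finite-state models the sequential number is of order $\sqrt n$, and six states already force order $\sqrt{n/\ln n}$. Finally, revealing each state independently with a fixed probability at most triples the expected number of errors, and the constant $3$ is optimal even for two states.
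\end{abstract}

\noindent{\bf Keywords:} hidden Markov model, Viterbi alignment, peeping, active inference.

\medskip\noindent{\bf AMS:} 60J10, 62M05, 62L10

\section{Introduction and preliminaries}
\subsection{Notation}
We consider a hidden Markov model (HMM) $(Y,X)$. The regime $Y$ is a Markov chain on $S=\{1,\ldots,K\}$ with transition matrix $\PP=(p_{ij})$ and initial distribution $\pi$, and state $s$ emits observations with density $f_s$. The matrix $\PP$ is \emph{primitive} (irreducible and aperiodic) if $\PP^m>0$ for some $m$.

Fix observations $x^n=(x_1,\ldots,x_n)$ of positive likelihood. Write $\Px$ and $\Ex$ for probability and expectation given $X^n=x^n$, and let $q_t(s):=\Px(Y_t=s)$. The \emph{Viterbi alignment} $v\in S^n$ is the path of largest posterior probability. Its \emph{classification probabilities} are $\rho_t:=q_t(v_t)$, and we put $e_t:=1-\rho_t$. The \emph{accuracy} of an alignment is the expected number of times at which it equals $Y$. Ties between paths are broken lexicographically. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or on the peeping strategy.

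\subsection{Peeping and the restricted Viterbi alignment}
If the states $Y_t$, $t\in T$, have been revealed, then $v$ is replaced by the \emph{restricted Viterbi alignment} $v^T$, the most probable path that agrees with $Y$ on $T$. An \emph{$(r,k)$-strategy} builds a set $T$ with $1\le|T|\le k$ in at most $r$ rounds. The times chosen in a round may depend on the model, on $x^n$, on the states revealed in earlier rounds and on independent randomness. The \emph{gain} of the strategy is the change in accuracy,
$$G:=\Ex\sum_{t=1}^n\big(I_{\{Y_t=v^T_t\}}-I_{\{Y_t=v_t\}}\big).$$

Kuljus and Lember \cite{KL} compared two strategies. The \emph{bunch approach} peeps in one round at the times with the lowest $\rho_t$. The \emph{iterative algorithm} peeps at one time per round, namely where the current alignment has the lowest conditional classification probability. Both were helpful in their simulations, the second more so. However, Section 4 of \cite{KL} contains a three-state model with a forbidden transition in which one peep has an arbitrarily large negative gain. The peep is made at a time with high classification probability, which neither strategy would select. The authors asked whether such \emph{unsuccessful peeping} can occur at low classification probabilities, and whether some models, such as those with two states or with positive transitions, are free of it.

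We are not aware of an earlier answer. Restricted Viterbi decoding is used for interactive correction by Culotta et al.\ \cite{CKMV}. Allahverdyan and Galstyan \cite{AG} compute the gain approximately for particular observation patterns in the binary symmetric HMM. Krause and Guestrin \cite{KG} optimize the choice of revealed states in a chain for rewards that depend on the posterior marginals. If one uses the pointwise maximum a posteriori (PMAP) alignment, which maximizes the accuracy, then extra information cannot hurt on average. The difficulty is therefore specific to decoding by the most probable path.

Two elementary facts will be used throughout. If $s<u$ are consecutive elements of $T\cup\{0,n+1\}$, we call $\{s+1,\ldots,u-1\}$ a \emph{gap} with \emph{ends} $s$ and $u$. Conditions on $Y_0$ and $Y_{n+1}$ are void. A time $t\in T$ is \emph{wrong} if $Y_t\ne v_t$.
\begin{description}
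\item[F1] The path $v^T$ is optimized separately on each gap, given the states at the ends. In particular, $v^T=v$ on every gap without a wrong end.
\item[F2] Given all that a strategy has seen, the law of $Y$ on a gap is its posterior law given the states at the ends. Indeed, once the external randomness is fixed, the event that the strategy selects $T$ and sees $(y_t)_{t\in T}$ is either empty or $\{Y_t=y_t,\ t\in T\}$, and $Y$ is a Markov chain under $\Px$.
\end{description}

\subsection{Overview of the main results}
\subsubsection{Unsuccessful peeping}
Let $\PP$ be any primitive matrix whose rows are not all equal. Theorem \ref{main} gives emission distributions and observations on which every $(r,k)$-strategy satisfies
$$G\le Ck-c^rn.$$
Thus, for large $n$, a single peep causes a loss of order $n$ wherever it is made. Among primitive regimes with positive initial distribution, only those with independent states are safe for all emissions and data. We also give a stationary three-state model with positive parameters in which the bound holds for \emph{all} observation sequences.

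The basic mechanism comes from the example in \cite{KL}: two paths have the same likelihood per step but different accuracy. The new points are that such a pair can be produced for every primitive dependent regime, and that it defeats all strategies simultaneously.

\subsubsection{The break-even budget}
Revealing all the states removes all the errors, so some amount of peeping is helpful. Let $k_r(n,\PP)$ be the least $k$ such that, for all initial distributions, emission distributions and observations $x^n$ with $\max_te_t>0$, some $(r,k)$-strategy has $G>0$. We call it the \emph{break-even budget}, and write $k(n,\PP)$ when the number of rounds is not restricted. For a positive matrix with unequal rows, Theorem \ref{positive} bounds $k_r$ from both sides and gives
$$k_1(n,\PP)\asymp n,\qquad k(n,\PP)\asymp\ln n.$$
Forbidden transitions can increase the budget exponentially. Theorems \ref{sqrtup} and \ref{sqrtlow} show that
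$$\sup_{\PP}k(n,\PP)\asymp\sqrt n,$$
where the supremum is over all finite state spaces, and that $k(n,\PP)\ge c\sqrt{n/\ln n}$ for a fixed primitive six-state matrix.

\subsubsection{Iterative and random peeping}
The iterative algorithm does not attain the budget $\ln n$. For any symmetric two-state chain with switching probability in $(0,\frac12)$, there are emissions and data on which it stays harmful for $cn$ steps (Proposition \ref{greedy}). If the switching probability is small, its first step can turn an alignment that is almost always right into one that is almost always wrong. Peeping at independently selected times cannot do this, because it at most triples the expected number of errors. The constant $3$ is optimal (Theorem \ref{three}).

\medskip
These three groups of results occupy Sections \ref{sec:bad}, \ref{sec:budget} and \ref{sec:two}. Two technical lemmas are proved in the Appendix. Apart from the three-state example, our negative results concern worst-case observations.

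\section{Unsuccessful peeping for dependent regimes}\label{sec:bad}
In this section $\PP^m>0$, all entries of $\pi$ are positive, and $n\ge2$.

\begin{theorem}\label{main}
Suppose that the rows of the primitive matrix $\PP$ are not all equal. There exist strictly positive emission distributions on a finite alphabet, constants $c,C>0$ and, for every $n\ge2$, observations $x^n$ such that every $(r,k)$-strategy satisfies
\begin{equation}\label{loss}
G\le Ck-c^rn.
\end{equation}
\end{theorem}

If all rows are equal, then the states are independent under $\Px$, so $v^T=v$ outside $T$ and $G\ge0$. This gives the following characterization.

\begin{corollary}
For primitive $\PP$ and positive $\pi$, peeping at one time has non-negative gain for all emission distributions and observations if and only if all rows of $\PP$ are equal.
\end{corollary}

Aperiodicity is needed here, since for a deterministic cycle one peep reveals the whole path.

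\subsection{Posterior distributions given by weights}\label{sec:weights}
A \emph{scaling} of $\PP$ is a matrix $D\PP\tilde D$, where $D$ and $\tilde D$ are diagonal with positive diagonal entries. Given scalings $M_t=D_t\PP\tilde D_t$ and a positive row vector $g$, define the \emph{weight} of a path by
\begin{equation}\label{weight}
w(y^n):=g(y_1)\prod_{t=1}^{n-1}M_t(y_t,y_{t+1}).
\end{equation}
The posterior is proportional to $w$ if each vector $(f_s(x_t))_{s\in S}$ is proportional to $\varphi_t$, where
$$\varphi_1(s)=\frac{g(s)D_1(s)}{\pi_s},\qquad \varphi_t(s)=\tilde D_{t-1}(s)D_t(s)\quad(1<t<n),\qquad\varphi_n(s)=\tilde D_{n-1}(s).$$
This can be arranged in two ways. If only finitely many vectors $\varphi^{(1)},\ldots,\varphi^{(N)}$ are needed, use the alphabet $\{0,\ldots,N\}$, put $f_s(j)=\eta\varphi^{(j)}(s)$ for $j\ge1$ with a small $\eta>0$, and give the remaining mass to $0$. In general, let $f_s$ be the normal density on $\mathbb R^K$ with identity covariance, centred at the $s$-th unit vector, and take $x_t=\ln\varphi_t$. We refer to the second choice as \emph{Gaussian emissions}.

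We need a version of the standard forgetting property. Its proof is in the Appendix.

\begin{lemma}\label{mix}
Let the posterior be proportional to \eqref{weight}, and let the non-zero entries of $g$ and of all $M_t$ lie in $[\mu,1]$, where $\mu>0$. There are $c_0>0$, $C$ and $\zeta<1$, depending only on $K,m,\mu$, such that for $0\le s<t<u\le n+1$, every $l\in S$ and every event $B=\{Y_s=i,Y_u=j\}$ of positive probability,
\begin{itemize}
\item[(a)] $\Px(Y_t=l\mid B)$ is either zero or at least $c_0$;
\item[(b)] $|\Px(Y_t=l\mid B)-q_t(l)|\le C(\zeta^{t-s}+\zeta^{u-t})$.
\end{itemize}
\end{lemma}

\paragraph{Periodic weights.} Suppose that $M_{t+L}=M_t$ for all $t$, where $L\ge m$. The matrix $A_t:=M_t\cdots M_{t+L-1}$ is positive. Let $\alpha_t$ and $\beta_t$ be its left and right Perron eigenvectors, and put
$$\bar q_t(s):=\frac{\alpha_t(s)\beta_t(s)}{\sum_i\alpha_t(i)\beta_t(i)}.$$
Thus $\bar q_t$ is the diagonal of the Perron projection of $A_t$, and it is periodic in $t$. Since $A_tM_t=M_tA_{t+1}$, we have $\alpha_tM_t\propto\alpha_{t+1}$ and $M_t\beta_{t+1}\propto\beta_t$. Hence $\bar q_t$ is the marginal at time $t$ of the law proportional to $\alpha_1(y_1)\prod_uM_u(y_u,y_{u+1})\beta_n(y_n)$. It is therefore a mixture of the laws $\Px(Y_t=\cdot\mid Y_1=i,Y_n=j)$. Under the assumptions of Lemma \ref{mix}, part (b) gives
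\begin{equation}\label{periodic}
|q_t(s)-\bar q_t(s)|\le C(\zeta^t+\zeta^{n-t}).
\end{equation}

\subsection{Two competing paths}
Let $a,b\in S^n$ satisfy $a_t\ne b_t$ for all $t$. Consider the following conditions, with constants $\lambda,d\in(0,1)$ and $C_0$.
\begin{description}
\item[T1] For every $t$, $M_t(a_t,a_{t+1})=M_t(b_t,b_{t+1})=1$ and all other entries of $M_t$ are at most $\lambda$. Moreover, $1=g(a_1)>g(b_1)>\lambda$.
\item[T2] For every interval $J\subset\{1,\ldots,n\}$, $\sum_{t\in J}\big(q_t(a_t)-q_t(b_t)\big)\ge d|J|-C_0$.
\end{description}

\begin{proposition}\label{trap}
Under the assumptions of Lemma \ref{mix} and conditions {\bf T1}, {\bf T2}, every $(r,k)$-strategy satisfies \eqref{loss}, with constants depending only on $K,m,\mu,\lambda,d,C_0$.
\end{proposition}

\begin{proof}
\emph{The alignments.} Call a step of a path \emph{irregular} if it is neither a step of $a$ nor a step of $b$. As $a$ and $b$ never meet, every other path has an irregular step and hence weight at most $\lambda$. So $v=a$, and $b$ is the unique second best path.

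Call a gap a \emph{$b$-gap} if $Y=b$ at those of its ends that belong to $T$. Every gap has at least one end in $T$. On a $b$-gap we have $v^T=b$. Otherwise, substituting this piece of $v^T$ into $b$ would give a path other than $a$ and $b$ with weight at least $w(b)$.

Now take any gap with ends $s,u$. If $u-s>2m$, the ends can be joined by going to $a$ in $m$ steps, following $a$, and leaving it in the last $m$ steps; at a void end we simply follow $a$. This piece has weight at least $\mu^{2m}$. So in all cases $v^T$ has at most $N:=2m\max\{1,\ln\mu/\ln\lambda\}$ irregular steps in the gap. They cut the gap into at most $N+1$ intervals, each of which is a single point or an interval where $v^T$ follows $a$ or follows $b$.

\emph{The gain in a gap.} Condition on all that the strategy has seen. By {\bf F2} and Lemma \ref{mix}(b), the conditional gain in a gap $J$ is at most
$$C+\sum_{t\in J}\big(q_t(v^T_t)-q_t(a_t)\big).$$
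By {\bf T2} and the description above, this is at most a constant $C_1$ for every gap, and at most $C_1-d|J|$ for a $b$-gap. If $Z$ denotes the number of times that lie in $b$-gaps, then
\begin{equation}\label{GZ}
G\le k+(k+1)C_1-d\,\Ex Z.
\end{equation}

\emph{The total length of the $b$-gaps.} Fix $t$. Let $s_j\le t\le u_j$ be the nearest revealed times on the two sides of $t$ after round $j$, equal to $0$ or $n+1$ if there are none. Let $B_j$ be the event that $Y=b$ at $s_j$ and at $u_j$. The event $B_0$ is certain. The times $s_j,u_j$ lie in $[s_{j-1},u_{j-1}]$ and are determined before the states of round $j$ are seen. The path $b$ has positive probability. Hence {\bf F2} and at most two applications of Lemma \ref{mix}(a) show that, on $B_{j-1}$, the conditional probability of $B_j$ given the earlier rounds is at least $c_0^2$. Thus $\Px(B_r)\ge c_0^{2r}$.

On $B_r$, the time $t$ is either revealed or in a $b$-gap. Summing over $t$ gives $\Ex Z\ge c_0^{2r}n-k$. Now \eqref{GZ} yields \eqref{loss} with $c=dc_0^2$.
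\end{proof}

\paragraph{Example: a model in which all data are bad.} Take the stationary HMM on the alphabet $\{0,1\}$ with
$$\PP=\frac1{10}\begin{pmatrix}8&1&1\\1&8&1\\4&2&4\end{pmatrix},\quad\pi=\frac{(10,8,3)}{21},\quad f_1=f_2=\Big(\frac12,\frac12\Big),\quad f_3=\Big(\frac14,\frac34\Big).$$
For arbitrary $x^n$, put $M_t(i,j)=\frac52p_{ij}f_j(x_{t+1})$ and $g(s)=\frac{21}5\pi_sf_s(x_1)$. Then {\bf T1} holds with $a\equiv1$, $b\equiv2$ and $\lambda=\frac34$, since $g(2)=\frac45$. By backward induction, the first two entries of $M_t\cdots M_{n-1}{\bf 1}$ are equal. The forward vectors $F_t=gM_1\cdots M_{t-1}$ satisfy
$$F_{t+1}(1)-F_{t+1}(2)=\tfrac78\big(F_t(1)-F_t(2)\big)+\tfrac14F_t(3)\ge\tfrac14F_t(3)=F_t(3)M_t(3,2).$$
Therefore $q_{t+1}(1)-q_{t+1}(2)\ge\Px(Y_t=3,Y_{t+1}=2)\ge c_0^2$, which gives {\bf T2}. So \eqref{loss} holds for every $x^n$ with the same constants. In particular, it holds after averaging over data generated by the model.

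\subsection{Construction for an arbitrary transition matrix}\label{sec:constr}
The next lemma, proved in the Appendix, supplies the two paths.

\begin{lemma}\label{pair}
If $\PP$ is irreducible and its rows are not all equal, then there are periodic sequences $a,b$ of states such that, for all $t$, $a_t\ne b_t$ and
\begin{equation}\label{minor}
p_{a_ta_{t+1}}\,p_{b_tb_{t+1}}>p_{a_tb_{t+1}}\,p_{b_ta_{t+1}}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $L\ge4m$ be a common period of $a$ and $b$.

\emph{Equal weights.} Scale rows $a_t,b_t$ of $\PP$ so that the entries $(a_t,a_{t+1})$ and $(b_t,b_{t+1})$ become $1$. By \eqref{minor}, the product of the entries $(a_t,b_{t+1})$ and $(b_t,a_{t+1})$ is then less than $1$. Multiplying row $a_t$ and dividing column $a_{t+1}$ by a suitable common factor makes both less than $1$. Finally, multiply all rows other than $a_t,b_t$ and all columns other than $a_{t+1},b_{t+1}$ by a small number. This gives $L$-periodic scalings $M_t$ that satisfy the first part of {\bf T1}.

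For $\xi\in\mathbb R^L$, extended periodically, let $M^\xi_t$ be $M_t$ with row $a_t$ multiplied by $e^{\xi_t}$ and column $a_{t+1}$ by $e^{-\xi_t}$. The two unit entries are preserved. Hence the first part of {\bf T1} holds, with some $\lambda<1$, for all $\xi$ near $0$.

\emph{Unequal accuracy.} Compute $\bar q_t$ from the matrices $M_t^\xi$ and put
$$\Delta(\xi):=\sum_{t=1}^L\big(\bar q_t(a_t)-\bar q_t(b_t)\big).$$
The Perron eigenvalue of a positive matrix is simple, so $\Delta$ is real analytic on $\mathbb R^L$. We show that it is not identically zero. For this purpose $\xi$ may be large, even though {\bf T1} then fails.

Let $E_u$ be the diagonal matrix with entry $e^{\xi_u-\xi_{u-1}}$ at $a_u$ and $1$ elsewhere. The product $M_t^\xi\cdots M_{t+L-1}^\xi$ is conjugate by a diagonal matrix to
\begin{equation}\label{conj}
(E_tM_t)(E_{t+1}M_{t+1})\cdots(E_{t+L-1}M_{t+L-1}),
\end{equation}
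and such a conjugation preserves the diagonal of the Perron projection. Put $N=L-2m+1$. For $1\le u\le L$, let the increment $\xi_u-\xi_{u-1}$ be $z$ if $m\le u\le L-m$, be $-Nz$ if $u=L$, and be $0$ otherwise. These increments sum to zero, so they define a periodic $\xi$.

Divide \eqref{conj} by $e^{Nz}$ and let $z\to\infty$. In the limit, $E_u$ is replaced by the projection onto coordinate $a_u$ for $m\le u\le L-m$, and $E_L$ by the projection that deletes coordinate $a_L$ (indices are taken modulo $L$). For $m\le t\le L-m$, the limit matrix thus vanishes outside row $a_t$. Its diagonal entry in that row is positive: follow $a$ up to time $L-m$, go to $b_L$ in $m$ steps, return to $a$ in $m$ more steps, and follow $a$ again. So the limit has one simple positive eigenvalue, with the $a_t$-th unit vector as right eigenvector, and its other eigenvalues are zero. By continuity of the spectral projection, $\bar q_t(a_t)\to1$ for these $N$ values of $t$. Consequently,
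$$\liminf_{z\to\infty}\Delta(\xi)\ge N-(L-N)>0.$$

\emph{Conclusion.} A non-zero analytic function on $\mathbb R^L$ does not vanish on an open set. Hence $\Delta(\xi)\ne0$ for some $\xi$ arbitrarily close to $0$. Fix such a $\xi$, use the matrices $M_t^\xi$, and exchange the names of $a$ and $b$ if necessary, so that $\Delta>0$. Put $g(a_1)=1$ and $g(s)=\sqrt\lambda$ for $s\ne a_1$. Then {\bf T1} holds, and \eqref{periodic} gives {\bf T2} with $d=\Delta/L$. By periodicity, finitely many vectors $\varphi_t$ suffice for all $n$, so a fixed finite alphabet realizes these weights. Proposition \ref{trap} completes the proof.
\end{proof}

\section{Bounds for the break-even budget}\label{sec:budget}
By {\bf F1}, a peep does no harm if it is enclosed between two confirmed times and all the states in between are known. Both upper bounds below come from approximating this situation.

\subsection{Positive transitions}
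\begin{theorem}\label{positive}
Let $\sigma:=\min_{i,j}p_{ij}>0$ and $\theta:=1-\sigma^6/K$, and suppose that the rows of $\PP$ are not all equal. There is $c>0$ such that, for all $n\ge2$ and $r\ge1$,
$$c^rn\le k_r(n,\PP)\le 2r\,(1+4\theta^{r-1}n).$$
In particular, $k_1(n,\PP)\asymp n$ and $k(n,\PP)\asymp\ln n$, with constants depending on $\PP$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{main} after decreasing $c$.

For the upper bound we use Proposition 2.1 of \cite{KL}, which implies that $\rho_t\ge\sigma^4/K$ for all $t$, whatever the initial distribution, emissions and observations. The posterior transition probabilities have the form
$$\Px(Y_{t+1}=j\mid Y_t=i)=\frac{p_{ij}\psi(j)}{\sum_lp_{il}\psi(l)},$$
where $\psi$ does not depend on $i$. Changing $i$ changes this quantity by a factor of at most $\sigma^{-2}$, so it is at least $\sigma^2q_{t+1}(j)$. Hence $\Px(Y_{t+1}\ne v_{t+1}\mid Y_t)\le\theta$. The same argument works backwards in time. By the Markov property, for either sign,
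\begin{equation}\label{run}
\Px\big(Y\ne v\text{ at all of }t,\,t\pm1,\ldots,t\pm(r-1)\big)\le e_t\theta^{r-1}.
\end{equation}

Let $\ell=\lfloor\theta^{1-r}/4\rfloor$. In the first round, reveal a residue class $T_1$ modulo $\ell+1$ that contains a time with $e_t>0$. In each later round, reveal all unrevealed neighbours of the wrong times. Every gap has at most $\ell$ points, and
$$|T|\le(2r-1)\Big\lceil\frac n{\ell+1}\Big\rceil\le2r(1+4\theta^{r-1}n).$$

Suppose that a non-empty final gap has a wrong left end $s$. Then $s$ was revealed in round $r$, because otherwise $s+1$ would have been revealed too. Tracing the rounds backwards shows that $t=s-r+1$ belongs to $T_1$ and that $t,\ldots,s$ are all wrong. Right ends are symmetric. By \eqref{run}, the expected number of non-empty gaps with a wrong end is at most $2\theta^{r-1}\sum_{t\in T_1}e_t$. Each costs at most $\ell$, the other gaps are unchanged, and every error in $T_1$ is corrected. Thus
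$$G\ge(1-2\ell\theta^{r-1})\sum_{t\in T_1}e_t\ge\frac12\sum_{t\in T_1}e_t>0.$$

Taking the least $r$ with $4\theta^{r-1}n\le1$ gives $k(n,\PP)\le C\ln n$. Conversely, a strategy with $k$ peeps needs at most $k$ rounds. So $k=k(n,\PP)$ satisfies $k\ge c^kn$, which forces $k\ge c'\ln n$ for some $c'>0$.
\end{proof}

\subsection{General case}
With forbidden transitions, runs of errors can be very long and \eqref{run} is not available. Randomization replaces it.

\subsubsection{An upper bound for all models}
\begin{theorem}\label{sqrtup}
For every HMM and every $x^n$, there is a strategy with at most $2\sqrt n+3$ peeps and $G\ge\max_te_t$. Hence $k(n,\PP)\le2\sqrt n+3$ for every $\PP$.
\end{theorem}

\begin{proof}
Peep at a time $t$ that maximizes $e_t$, and stop if $Y_t=v_t$. Otherwise treat each side of $t$ as follows. Going away from $t$, divide the side into blocks of lengths $1,2,3,\ldots$, the last one possibly shorter. Visit the blocks in order and reveal one uniformly chosen time in each. Stop when $v$ is confirmed or the blocks run out. A side with $n'$ points has at most $1+\sqrt{2n'}$ blocks, so there are at most $2\sqrt n+3$ peeps in total.

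Fix a true path with $Y_t\ne v_t$, and consider one side. Let $\tau$ be the index of the block in which $v$ is confirmed, with $\tau=\infty$ if there is none. By {\bf F1}, nothing changes beyond the confirmed time. So correct states can be lost only at unrevealed times in visited blocks. If block $j$ has $n_j\le j$ points and $v$ is correct at $m_j$ of them, the expected loss in this block is at most
$${\bf P}(\tau\ge j)\Big(m_j-\frac{m_j}{n_j}\Big)=(n_j-1){\bf P}(\tau=j)\le(j-1){\bf P}(\tau=j).$$
On $\{\tau=j\}$, however, $j-1$ errors on this side have been revealed and corrected. Hence each side has non-negative expected gain. The correction at $t$ itself contributes $e_t$ to $G$.
\end{proof}

\subsubsection{Optimality of the square root}
\begin{theorem}\label{sqrtlow}
There are absolute constants $c>0$ and $n_0$ with the following property. For every $K\ge6$ there is a $K$-state HMM with primitive transition matrix and Gaussian emissions such that, for every $n\ge n_0$ and suitable $x^n$, every strategy with between $1$ and $c\sqrt{n/\Lambda}$ peeps has
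$$G\le-\sqrt{n\Lambda},\qquad\text{where }\Lambda:=1+\frac{\ln n}{\ln K}.$$
\end{theorem}

For $K=n$ this matches Theorem \ref{sqrtup} up to a constant. For fixed $K\ge6$, a factor of order $\sqrt{\ln n}$ remains between the two bounds. The rest of this subsection proves the theorem; all constants in it are absolute.

\paragraph{The model and observations.} Let $H=\{5,\ldots,K\}$ and $h=|H|\ge2$. For $0<\delta<1$, let $Q_\delta$ be the stochastic matrix
$$Q_\delta=\begin{pmatrix}
4/5&0&1/5&0&0\\
0&4/5&1/10&0&1/(10h)\\
3/4&1/4&0&0&0\\
0&1&0&0&0\\
0&0&0&\delta&(1-\delta)/h
\end{pmatrix},$$
where the last row and column are repeated for each state of $H$. Its stationary distribution is
$$\nu=\frac g{1+30\delta},\qquad g=\Big(15\delta,10\delta,4\delta,\delta,\frac1h,\ldots,\frac1h\Big).$$
Take $\PP=Q_{1/2}$, which is primitive, and any positive $\pi$. Every $Q_\delta$ is a scaling of $\PP$: multiply column $4$ by $\delta/(1-\delta)$ and the rows of $H$ by $2(1-\delta)$.

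Put $\delta=\sqrt{\Lambda/n}$, and take $n_0$ so large that $(5/8)^{n-1}<\delta\le1/60$. Choose $x^n$ so that the posterior is given by \eqref{weight} with this $g$ and $M_t=\frac54Q_\delta$. Under $\Px$, the regime is then the stationary chain with matrix $Q=Q_\delta$.

\paragraph{Viterbi alignment.} The loops at $1$ and $2$ have weight $1$. The step $4\to2$ has weight $\frac54$, and all other steps have weight less than $1$. Every step into $4$ has weight $\frac54\delta$, so together with the following step it has weight $\frac{25}{16}\delta<1$.

The constant path $1$ has weight $15\delta$, and every other path starting in $\{1,2,3,4\}$ has smaller weight. A path starting in $H$ has weight at most $\frac{25}{16}\delta$ if it leaves $H$, and at most $(5/8)^{n-1}$ if it does not. Hence $v\equiv1$.

\paragraph{Restricted Viterbi alignment.} We need two properties of $v^T$.

First, \emph{$v^T$ visits $H$ at most $C\Lambda$ times in each gap.} We may assume that the gap has at least four points. State $2$ can be reached from any state in two steps, and any state can be reached from $2$ in two steps. So the ends can be joined through state $2$ by a piece of weight at least $c\delta^2/h$, including the initial weight $g(2)$ if the left end is void. Each visit to $H$ contributes a factor of at most $5/(4h)$. A piece with $N$ such visits therefore has weight at most $\frac54(5/(4h))^N$. Optimality gives $(4h/5)^N\le Ch/\delta^2\le Chn$, and hence $N\le C\Lambda$.

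Second, let $B$ be the event that all revealed states belong to $H$. \emph{On $B$, the path $v^T$ avoids $\{1,3\}$.} Indeed, a maximal run in $\{1,3\}$ contains no revealed time, and any state adjacent to it is $2$. Replace the run by twos. If the run starts after time $1$, the weight of the affected steps rises from at most $\frac18$ to $1$. If it starts at time $1$, it is followed by the step $3\to2$, because $T\ne\emptyset$. The weight then rises from at most $15\delta\cdot\frac5{16}$ to $10\delta$. Both cases contradict optimality.

\paragraph{The probability of $B$.} The rows of $Q$ indexed by $H$ are equal. Stationarity therefore gives $Q^l(i,H^c)\le\nu(H^c)/\nu(H)=30\delta$ for $i\in H$ and $l\ge1$. The columns indexed by $H$ are equal too. So, for events before time $u$, conditioning on $Y_u=j\in H$ is the same as conditioning on $Y_u\in H$. For $s<t<u$ and $i,j\in H$ we obtain
$$\Px(Y_t\notin H\mid Y_s=i,Y_u=j)\le\frac{30\delta}{1-30\delta}\le60\delta,$$
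and the same bound holds with void ends. Revealing the chosen states one at a time and using {\bf F2}, we get $\Px(B^c)\le60k\delta$ for every strategy with at most $k$ peeps.

\paragraph{The gain.} Let $N_A$ be the number of times with $Y_t\in A$. The path $v$ is correct $N_{\{1\}}$ times. By the two properties above, $v^T$ is correct at most
$$Ck\Lambda+N_{\{2,4\}}+N_{\{1,3\}}I_{B^c}$$
times. Moreover, $\Ex(N_{\{1\}}-N_{\{2,4\}})=4n\delta/(1+30\delta)\ge2n\delta$.

We have $Q^3(i,j)\ge1/(200h)$ for all $i\in S$ and $j\in H$. By Doeblin's argument, $Q^l(i,A)\le\nu(A)+(199/200)^{\lfloor l/3\rfloor}$ for every $A\subset S$. Since $n\delta\ge1$, this gives
$$\Ex N_{\{1,3\}}^2\le(19n\delta)^2+Cn\delta\le C(n\delta)^2.$$
The Cauchy--Schwarz inequality now yields
$$G\le Ck\Lambda-2n\delta+Cn\delta\sqrt{k\delta}.$$
If $k\le c\sqrt{n/\Lambda}$, then $k\Lambda\le cn\delta$ and $k\delta\le c$. For small enough $c$ we conclude that $G\le-n\delta=-\sqrt{n\Lambda}$.\qed

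\section{Iterative and random peeping}\label{sec:two}
The examples in this section use the symmetric two-state chain with $p_{12}=p_{21}=\epsilon\in(0,\frac12)$ and uniform $\pi$. With $\kappa=\epsilon/(1-\epsilon)$, each matrix
$$M(z):=\begin{pmatrix}1&z\\\kappa^2/z&1\end{pmatrix},\qquad z>0,$$
is a scaling of $\PP$.

\subsection{The iterative algorithm}
By Theorem \ref{positive}, $C\ln n$ suitably chosen peeps give a positive gain for this chain. The next result shows that peeping at the lowest classification probability can require exponentially more.

\begin{proposition}\label{greedy}
For every $\epsilon\in(0,\frac12)$ there are emission distributions on a finite alphabet, a constant $c>0$ and, for all large $n$, observations $x^n$ on which the iterative algorithm has $G\le-cn$ after $k$ steps, for every $1\le k\le cn$.
\end{proposition}

\begin{proof}
The data consist of a main block of length $n-3\lfloor n/6\rfloor$ followed by $\lfloor n/6\rfloor$ blocks of length two. Each short block is preceded by a symbol that only state $1$ can emit. The blocks are then independent under $\Px$. The factors for transitions to and from a separating symbol can be cancelled by the adjacent emission probabilities. Hence each block can be given any law of the form \eqref{weight}.

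On a short block, take $g=(1,\omega)$ and the matrix $M(\kappa^2)$, where $(1+\kappa^2)/2<\omega<1$. Its Viterbi path is $(1,1)$. Its lowest classification probability $\rho^*$, attained at its first point, satisfies
$$\frac{1+\kappa^2}{3+\kappa^2}<\rho^*=\frac{1+\kappa^2}{1+\kappa^2+2\omega}<\frac12.$$

On the main block, take
$$g=(1,\sqrt\lambda),\qquad M_1=M(\kappa^2/\lambda),\qquad M_t=M(\kappa e^{\xi_t})\quad(t\ge2).$$
Here $\lambda<1$ is close to $1$, and $\xi$ is a small periodic sequence with $\Delta(\xi)>0$ for $a\equiv1$, $b\equiv2$. Such $\xi$ exist, with a fixed period, by Subsection \ref{sec:constr} and the symmetry $\Delta(-\xi)=-\Delta(\xi)$. Condition {\bf T1} holds, and {\bf T2} follows from \eqref{periodic} applied to the times $t\ge2$. Thus $v\equiv1$ on the main block, and after a peep at time $1$ the alignment on this block is constantly $Y_1$.

At the limit point $(\xi,\lambda)=(0,1)$, the pair $(Y_1,Y_2)$ has weights $M(\kappa^2)$, and afterwards $Y$ moves according to $\PP$. There we have
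$$q_1(1)=\frac{1+\kappa^2}{3+\kappa^2},\qquad q_t(1)\ge\frac12,\qquad\Px(Y_t=i\mid Y_1=i)\ge\frac12\qquad(t\ge2,\ i=1,2).$$
These probabilities are continuous in $(\xi,\lambda)$ at $(0,1)$, uniformly in $t$ and $n$. Indeed, by Lemma \ref{mix}(b), conditioning also on the states at $t\pm R$, where these times lie in the block, changes them by at most $C\zeta^R$. For fixed $R$, the resulting probabilities form a finite family of continuous functions.

We can therefore fix $\xi$ and $\lambda$ so that $\rho_1<\rho^*$, while all other classification probabilities in the main block exceed $\rho^*$, both before and after the peep at time $1$. The algorithm starts at time $1$ and, by Proposition \ref{trap}, loses at least $c'n$ for some $c'>0$ and all large $n$. It does not return to the main block while some short block is untouched. Each peep in a short block gains at most $2$. So $G\le2k-c'n$ for $k\le\lfloor n/6\rfloor$.
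\end{proof}

The same data affect the threshold versions in \cite{KL}, which use PMAP-states in place of true states. For a threshold between $\rho_1$ and $\rho^*$, both the bunch and the iterative version make one replacement, at time $1$. This changes the whole main block to $2$ and, by {\bf T2}, lowers the accuracy by order $n$.

\subsection{The largest possible damage}
In \emph{random peeping} with rate $\gamma\in(0,1)$, each time is put in $T$ with probability $\gamma$, independently of the other times and of $(Y,X)$. Here $T$ may be empty.

\begin{theorem}\label{three}
(i) For every HMM and every $x^n$, the expected number of errors after random peeping is at most $3(1-\gamma)\sum_te_t$.

(ii) For every $\eta>0$ there are a symmetric two-state HMM with positive transitions and Gaussian emissions, a rate $\gamma$ and, for all large $n$, observations $x^n$ such that
\begin{itemize}
\item[(a)] the accuracy of $v$ is at least $(1-\eta)n$;
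\item[(b)] $\min_t\rho_t<\eta$, and after one peep at a time attaining this minimum the accuracy is at most $2\eta n$;
\item[(c)] random peeping multiplies the expected number of errors by at least $3-\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix the true path. By {\bf F1}, an error of $v^T$ is an unrevealed error of $v$ or lies in a gap with a wrong end. A given error of $v$ stays unrevealed with probability $1-\gamma$. With probability $\gamma$ it is revealed, and the two adjacent gaps then have expected total length at most $2(1-\gamma)/\gamma$. So each error of $v$ accounts for at most $3(1-\gamma)$ errors of $v^T$ on average.

(ii) \emph{The weights.} Choose an integer $N\ge2$ with $10/N^2<\eta$, and let $L=4N^3$. Take $g=(1,\frac34)$, and let one period consist of
$$2N\text{ copies of }M(\tfrac12),\qquad2N\text{ copies of }M(2\kappa^2),\qquad L-4N\text{ copies of }M(\kappa),$$
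in this order. For $\kappa<\frac12$, condition {\bf T1} holds with $a\equiv1$, $b\equiv2$ and $\lambda=\frac12$. As $\kappa\to0$,
$$A_t\to\begin{pmatrix}1+N^2&N\\N&1\end{pmatrix}\quad(4N<t\le L),\qquad A_{2N+1}\to\begin{pmatrix}1&N\\N&1+N^2\end{pmatrix}.$$
The first limit is symmetric and has Perron eigenvalue greater than $1+N^2$. Its Perron vector is therefore $(1,z)$ with $z<1/N$. The second limit is the first with the states exchanged. So we can fix $\kappa>0$ such that $\bar q_t(2)<N^{-2}$ for $4N<t\le L$, and $\bar q_{2N+1}(1)<N^{-2}$. In particular,
$$0<\bar e:=\frac1L\sum_{t=1}^L\bar q_t(2)<\frac2{N^2}<\frac\eta5.$$

For each $n$, multiply the weight of every path by $1+\tau$ for each of its visits to state $2$. The weights still have the form \eqref{weight}. Take $\tau>0$ so small that all strict inequalities between path weights are preserved and the posterior moves by at most $1/n$ in total variation. Former ties are now resolved in favour of paths with more twos. Probabilities can be computed from the periodic weights, up to an error $1/n$.

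\emph{Proof of (a) and (b).} We have $v\equiv1$, and $\frac1n\sum_te_t\to\bar e$ by \eqref{periodic}. This proves (a). A time congruent to $2N+1$ modulo $L$ and far from both ends has $\rho_t<\eta$. Hence a peep at a minimizing time reveals state $2$ with probability greater than $1-\eta$. In that case $v^T\equiv2$, as in the proof of Proposition \ref{trap}. The accuracy is therefore at most $\eta n+\sum_tq_t(2)\le2\eta n$.

\emph{Proof of (c).} Let $t$ lie in a gap with ends $s,u\in T$, where $t-s$ and $u-t$ exceed $L$. If $Y_s=Y_u$, then $v^T$ is constant on the gap with this value. If $Y_s\ne Y_u$, the path must switch. Every switch has weight at most $\frac12$, and any $L$ consecutive steps offer a switch of weight exactly $\frac12$ in each direction. So $v^T$ switches exactly once. Because of the preference for twos, it does so within $L$ steps of the end that shows state $1$. Thus
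$$v_t^T=1\quad\text{if and only if}\quad Y_s=Y_u=1.$$

By Lemma \ref{mix}(b) and \eqref{periodic}, the law of $(Y_s,Y_t,Y_u)$ approaches the product of $\bar q_s,\bar q_t,\bar q_u$ when $s$, $t-s$, $u-t$ and $n-u$ are all large. Let first $n\to\infty$ and then $\gamma\to0$. Away from the boundary, $t-s$ and $u-t$ are independent geometric variables. As $\gamma\to0$, they tend to infinity in probability and their residues modulo $L$ become uniform. The expected fraction of errors of $v^T$ therefore tends to
$$(1-\bar e)^2\,\bar e+\big(1-(1-\bar e)^2\big)(1-\bar e)=\bar e\,(1-\bar e)(3-2\bar e).$$
The expected fraction of errors of $v$ tends to $\bar e$, and $(1-\bar e)(3-2\bar e)>3-5\bar e>3-\eta$. A sufficiently small $\gamma$ gives (c).
\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{mix}}
(a) The probability in question is proportional to $\alpha(l)\beta(l)$. Here $\alpha$ is row $i$ of $M_s\cdots M_{t-1}$, or $gM_1\cdots M_{t-1}$ if $s=0$, and $\beta$ is column $j$ of $M_t\cdots M_{u-1}$, or $M_t\cdots M_{n-1}{\bf 1}$ if $u=n+1$.

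If such a vector involves fewer than $m$ matrices, its non-zero entries lie in $[\mu^m,K^m]$. Otherwise, the $m$ matrices nearest to $t$ have a product with all entries in $[\mu^m,K^m]$. In both cases the ratio of any two non-zero entries of the vector is at most $R=(K/\mu)^m$. Thus (a) holds with $c_0=1/(KR^2)$.

(b) Let $s\ge1$. Given $Y_u=j$, the process is still a Markov chain. If $s'+2m\le u$, all its transition probabilities from time $s'$ to time $s'+m$ are positive, and by (a) they are at least $c_0$. Each such transition contracts total variation distance by a factor of at most $1-c_0$. There are at least $\lfloor(t-s)/m\rfloor-1$ of them in succession between $s$ and $t$. Comparing different values of $Y_s$ and averaging gives
$$|\Px(Y_t=l\mid Y_s=i,Y_u=j)-\Px(Y_t=l\mid Y_u=j)|\le C\zeta^{t-s}.$$
For $s=0$ the left side is zero. By (a) with a void left end, all backward $m$-step transition probabilities are also at least $c_0$. The same argument gives $|\Px(Y_t=l\mid Y_u=j)-q_t(l)|\le C\zeta^{u-t}$, and (b) follows.\qed

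\subsection{Proof of Lemma \ref{pair}}
We first find a set $U\subset S$ with $|U|\ge2$ such that the principal submatrix $\PP_U$ is invertible. This is related to classical results on principal minors and diagonal similarity \cite{ES}; here is a direct argument.

Suppose that $p_{ii}=0$ for some $i$. Let $U$ be the set of states on a shortest cycle of possible transitions through $i$. In every non-zero term of $\det\PP_U$, the cycle of the permutation that contains $i$ has length $|U|$. All non-zero terms thus have the same sign, and there is at least one. So $\PP_U$ is invertible.

Suppose now that all $p_{ii}$ are positive and that all principal minors of orders two and three vanish. Put $r_{ij}=p_{ij}/p_{jj}$. The minors of order two give $r_{ij}r_{ji}=1$. The minor of $(r_{ij})$ on $\{i,j,l\}$ then equals $z+z^{-1}-2$ with $z=r_{ij}r_{jl}r_{li}$, so $z=1$. Hence $r_{ij}=r_{i1}r_{1j}$ for all $i,j$, and $\PP$ has rank one. A stochastic matrix of rank one has equal rows, contrary to the assumption. So $U$ exists in this case too.

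For distinct $i,j\in U$, rows $i$ and $j$ of $\PP_U$ are linearly independent. There are therefore distinct $i',j'\in U$, taken in a suitable order, with $p_{ii'}p_{jj'}>p_{ij'}p_{ji'}$. Choosing one such pair for each $(i,j)$ defines a map of a finite set of ordered pairs into itself. A periodic orbit of this map is the required sequence $(a_t,b_t)$.\qed

\end{document}
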